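# Adoption maximization under submodular thresholds in competitive social networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adoption maximization; Competitive influence; General threshold model; Submodularity; Hardness of approximation

## Abstract

Adoption maximization asks for $k$ seed users who win the most adopters for one influence when the seeds of its rivals are known. Existing $1-1/e$ guarantees rely on special activation rules, such as independent cascade and linear threshold. This paper determines what diminishing returns alone can guarantee. In the competitive threshold (C-T) model, each user has a monotone activation function and an independent uniform threshold. She reads simultaneous messages in random order, and adopts and relays the influence whose message crosses her threshold. We prove that competition costs exactly one order of alternating differences in this model. Submodular activation functions make adoption monotone, and a third-order condition is necessary and sufficient to make it submodular on every network. Without that condition, the greedy ratio can be $O(1/k)$. Nevertheless, for all submodular activation functions and any number of rivals, a randomized polynomial-time algorithm achieves expected ratio $1/2-\varepsilon$. Achieving $1/2+\varepsilon$ is NP-hard, even with one rival in an acyclic decreasing cascade network. With $\lambda k$ seeds, for fixed $\lambda\ge1$, the tight ratio against the best $k$ seeds is $\lambda/(1+\lambda)$. If activation is a concave function of the number of messages alone, ratio $0.629<1-1/e$ is still NP-hard.

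## 1. Introduction

Products and opinions spread through social networks by word of mouth, and choosing where to start them is a basic algorithmic problem [1]. For a single influence, the theory rests on a theorem of Mossel and Roch [2]. If every user responds to her neighbors in a monotone and submodular way, then the expected spread is monotone and submodular. The greedy algorithm therefore has ratio $1-1/e$, whatever the individual responses are.

**Challenge.** An influence usually has rivals. Liu et al. [3] model this with the conformity-aware independent cascade (C-IC) model, which they base on two behavioral observations: repeated exposure makes adoption more likely, and each further exposure matters less. They show that their local adoption rule is monotone and submodular, and that both properties pass to the whole network.

Their proof also uses a third assumption, namely that activation attempts succeed independently. The two observations do not imply it. For example, they allow a response that rises and then levels off after a few people, as in Asch's conformity experiments [4]. It is therefore natural to ask whether the two observations suffice when they also govern activation. In other words, is there a Mossel–Roch theorem for competing influences?

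We answer this question for the competitive form of the general threshold model in which a user adopts the influence that activates her. When activation depends only on the number of messages, she chooses among the messages of the decisive step in proportion to their frequency, which is the linear conformity rule of [3]. Unlike a C-IC user, she relays only the influence she adopts. Thus C-IC itself is not a special case.

**Contributions.** All results concern this C-T model, with fixed and known rival seeds.

- We prove an exact local-to-global theorem. Activation functions that alternate up to order $\ell+1$ give an adoption function that alternates up to order $\ell$, and every activation function that fails the hypothesis yields a counterexample (Theorem 4.3).
- For submodular activation functions, we show that the adoption credited to a seed never increases when other seeds are added (Theorem 4.4). This gives a randomized $(1/2-\varepsilon)$-approximation (Theorem 5.1), although greedy has no constant ratio (Proposition 4.5).
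- We prove that $1/2$ is optimal for submodular activation functions unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and we determine the exact benefit of a larger budget (Theorem 6.1).
- We prove that $1-1/e$ is NP-hard to reach even when activation is a concave function of the message count (Theorem 6.2). The exact ratio for this subclass is not determined.

Section 2 discusses earlier work and Section 3 collects preliminaries. Section 4 defines the model and states its structure. Section 5 gives the algorithm, Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the Appendix.

## 2. Related work

Kempe et al. [1] introduced the independent cascade (IC), linear threshold (LT), triggering and general threshold models, and later the decreasing cascade model [5]. They conjectured the theorem proved in [2]. The ratio $1-1/e$ is optimal already for IC, which contains maximum coverage [6].

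### 2.1. Competitive IM and adoption maximization

Bharathi et al. [7] and Carnes et al. [8] obtained ratio $1-1/e$ for a follower in competitive IC models. Lu et al. [9] proved submodularity in their competitive K-LT model, and Liu et al. [3] proved it for C-IC. Borodin et al. [10] showed that several other competitive versions of LT are not submodular.

Goyal and Kearns [11] studied the efficiency of equilibria when users make repeated trials with fresh randomness. For concave switching and linear selection, they showed that removing one firm can only help the other. Theorem 4.4 is a seed-level statement of this kind that also covers persistent thresholds. He and Kempe [12] improved the efficiency bound of [11] using submodularity of the total adoption of all firms. These two works do not approximate a firm's best response. We know of no earlier constant ratio for the C-T model with general submodular activation functions.

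### 2.2. Local-to-global theorems

Chen et al. [13] introduced the hierarchy AD-$\ell$ of alternating differences, whose top level characterizes triggering models [14]. They conjectured that local AD-$\ell$ implies global AD-$\ell$ for a single influence. Chen [15] recently proved this using triggering sets with signed weights. We take that representation from [15]. What we add is that it couples several timed competitive runs, including the origin of every adoption. Under competition one order is lost, which does not happen in [2, 15].

### 2.3. No-regret learning and label cover

Our algorithm applies Vetta's argument for valid utility games [16], in the no-regret form of Blum et al. [17], with the seeds of one firm as the players. The learning rule is Hedge [18]. Our reductions use the label cover framework of Feige [6], as developed in [19, 20]. The new ingredient there is a race between two influences that turns a pair of submodular functions into their quotient.

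## 3. Preliminaries

Table 1 lists the main notation.

**Table 1.** Frequently used notations.

| Notation | Definition |
|---|---|
| $G=(V,E)$, $n$ | the network and its number of nodes |
| $E_v$, $\varphi_v$ | the incoming edges and the activation function of $v$ |
| $I_0$; $I_1,\dots,I_r$ | our influence; the rival influences |
| $f(S)$ | the expected adoption of $I_0$ with seed set $S$ |
| $\mathrm{OPT}_k$ | the maximum of $f$ over sets of at most $k$ nodes |
| $\mu_z(Y)$ | the share of ticket $z$ in the run from $Y$ |

### 3.1. Alternating differences

For a set function $\varphi$, write
$$D_\varphi(A,X)=\sum_{B\subseteq A}(-1)^{|B|}\bigl(1-\varphi(X\cup B)\bigr).$$
This is zero when $A\cap X\ne\emptyset$. When $A\neq\emptyset$, it is linear in $\varphi$.

**Definition 3.1** (*AD-$\ell$* [13]). The function $\varphi$ is AD-$\ell$ if $D_\varphi(A,X)\ge0$ for all $X$ and all $A$ with $1\le|A|\le\ell$.

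AD-1 means monotone, and AD-2 means monotone and submodular. We call $\varphi$ *frequency-based* if $\varphi(X)$ depends only on $|X|$. Such a function is AD-2 when its increments are non-negative and non-increasing. It is AD-3 when its increments also form a convex sequence.

### 3.2. Label cover

An instance consists of a regular $m$-uniform hypergraph $(U,H)$, a label set $\Sigma$, a color set $[R]$, and maps $\pi_{e,x}:\Sigma\to[R]$ for $x\in e\in H$. A labeling $\sigma:U\to\Sigma$ *strongly satisfies* $e$ if the colors $\pi_{e,x}(\sigma(x))$, $x\in e$, are all equal. It *weakly satisfies* $e$ if at least two of them are equal.

**Theorem 3.1** ([19, Proposition 3.2]). *For every $m\ge2$ and $\delta>0$ there is a constant $R$ for which it is NP-hard to distinguish the following cases. (Yes) Some labeling strongly satisfies every hyperedge. (No) No labeling weakly satisfies more than a $\delta$ fraction of the hyperedges.*

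## 4. Problem definition

### 4.1. Competitive threshold model

The network is a directed multigraph with $n\ge2$ nodes. Each node $v$ has a monotone *activation function* $\varphi_v:2^{E_v}\to[0,1]$ with $\varphi_v(\emptyset)=0$. An *OR node* has $\varphi_v(X)=\min(|X|,1)$.

If $w$ becomes active in Step $t$, then each edge $e=(w,v)$ delivers a message in Step $\delta_e(t)$. The map $\delta_e$ is non-decreasing and satisfies $\delta_e(t)>t$. It may take the value $\infty$, meaning no delivery, and $\delta_e(\infty)=\infty$. The network is *plain* if it has no parallel edges and $\delta_e(t)=t+1$ throughout. Our positive results hold for all networks, and our negative results use plain ones.

Each node $v$ draws a uniform threshold $\theta_v\in(0,1]$, a uniform order of $E_v$, and a uniform order of the influences. All draws are independent. The diffusion proceeds as follows.

1. In Step 0, every seed becomes active and adopts the first, in its order, of the influences that seeded it. Seed sets may overlap, as in [3].
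2. Every other node $v$ reads its messages $e_1,e_2,\dots$ by delivery time, breaking ties by its order of $E_v$. Its *pivot* is the first $e_j$ with $\varphi_v(\{e_1,\dots,e_j\})\ge\theta_v$.
3. When the pivot is delivered, $v$ becomes active and permanently adopts the influence of the sender. A node with no pivot stays inactive.

Equivalently, after a set $X$ of failed attempts, the attempt along $e$ succeeds with probability
$$\frac{\varphi_v(X\cup\{e\})-\varphi_v(X)}{1-\varphi_v(X)},$$
and the successful neighbor passes on its influence. If this probability is non-increasing in $X$, the network is a *decreasing cascade* network [5], and $\varphi_v$ is submodular.

The model contains several familiar cases.

- For $\varphi_v(X)=1-\prod_{e\in X}(1-p_e)$, it is competitive IC, where a node follows a uniformly random successful neighbor.
- For additive $\varphi_v$, the pivot is chosen from the decisive step in proportion to weight, as in [9].
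- For frequency-based $\varphi_v$, the pivot is uniform among the messages of the decisive step.
- It contains the dynamics of [11] with a concave switching function $\psi$, linear selection and a fixed finite update schedule. For each update time $t$ of $v$, take a fresh copy $E_{v,t}$ of its $d_v$ incoming edges. These deliver in Step $t$ if the sender was active earlier, and never otherwise. Put $1-\varphi_v(X)=\prod_t\bigl(1-\psi(|X\cap E_{v,t}|/d_v)\bigr)$. A product of non-negative, non-increasing, supermodular functions is supermodular, so $\varphi_v$ is submodular.

**Example.** Let $v$ have $\varphi_v(X)=\min(|X|,2)/2$. It hears $a_1$ and $a_2$ in Step 1 if we seed them, and it hears a rival in Step 2. An OR node $u$ hears $v$ one step after $v$ is activated, and it hears our seed $s$ in Step 4. When we also seed zero, one or two of the $a_i$, node $u$ adopts $I_0$ with probability $1/2$, $1/2$ and $1$. Thus $a_1$ and $a_2$ are complements, although every response has diminishing returns.

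### 4.2. Coupling competitive runs

To record which seed is responsible for an adoption, we use *tickets*. A ticket $(i,j,v)$ seeds node $v$ with influence $I_i$ and carries an index $j$. The tickets at $v$ are ordered by $v$'s order of the influences and then by index.

A finite ticket set $Y$ specifies a *run*. The *parent* of a seed is its first ticket, and the parent of any other active node is its pivot. The *record* of the run lists all activation times and parents. Following parents backwards from an active node $u$ leads to a ticket, called the *root* of $u$. The *share* $\mu_z(Y)$ is the expected number of nodes with root $z$.

The rivals' seeds form a fixed ticket set $C$. If $Z$ is any set of tickets of $I_0$ that occupies exactly the nodes of $S$, then
$$f(S)=\sum_{z\in Z}\mu_z(Z\cup C).\tag{1}$$

Now fix all the orders. Given $T=(T_v)_{v\in V}$ with $T_v\subseteq E_v$, the *triggering run* is defined like the threshold run, except that the pivot of $v$ is its first message that lies in $T_v$. By Möbius inversion there are real numbers $q_v(T_v)$ with
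$$\sum_{T_v:\,T_v\cap X=\emptyset}q_v(T_v)=1-\varphi_v(X)\qquad(X\subseteq E_v).\tag{2}$$
They sum to one but may be negative [15]. Let $q$ be the product of these signed measures.

**Lemma 4.1.** *Fix the orders.*

*(a) For every $Y$, the probability of a record in the threshold run equals its $q$-mass in the triggering run.*

*(b) If every $\varphi_v$ is AD-$\ell$, then every event determined by the records of at most $\ell$ triggering runs on the same $T$ has non-negative $q$-mass.*

So any $\ell$ runs can be analyzed as if they shared one live-edge graph, even though no distribution over such graphs need exist.

**Lemma 4.2.** *Fix the orders and $T$, and let $X\subseteq Y$ be ticket sets. In the triggering runs, every node is active at least as early under $Y$ as under $X$. If the root of $u$ under $Y$ belongs to $X$, then it is also the root of $u$ under $X$.*

### 4.3. Adoption under the C-T model

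**Theorem 4.3.** *Let $\ell\ge1$.*

*(a) If every $\varphi_v$ is AD-$(\ell+1)$, then $f$ is AD-$\ell$, for any number of rivals and any rival seeds.*

*(b) If an activation function $\varphi$ is not AD-$(\ell+1)$, then there is a plain acyclic network in which $f$ is not AD-$\ell$. It has one rival seed, one node with function $\varphi$, and otherwise only OR nodes.*

Hence the two observations of [3] are exactly what monotonicity requires. Submodularity requires a third one: for frequency-based responses, the marginal effect must decline along a convex curve. Without it, the following weaker property survives.

**Theorem 4.4.** *If every $\varphi_v$ is submodular, then $\mu_z(X)\ge\mu_z(Y)$ for all ticket sets with $z\in X\subseteq Y$.*

### 4.4. Problem definition

**Definition 4.1** (*Single adoption maximization, S-AM* [3]). Given the network, the rival seeds and an integer $k$, find a set $S$ of at most $k$ nodes that maximizes $f(S)$.

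The functions $\varphi_v$ and $\delta_e$ are given by value oracles. The standard approach to S-AM is to add the node of largest marginal gain $k$ times. This fails in the C-T model.

**Proposition 4.5.** *For every $k\ge2$ there is a plain network, with one rival and concave frequency-based activation functions, on which the greedy algorithm obtains at most $(4/k)\,\mathrm{OPT}_k$.*

## 5. Seed selection by competition

Marginal gains can be misleading, but Theorem 4.4 shows that shares are well behaved. We therefore let our own seeds compete for shares. Learner $j$ chooses a node $s_j$ and places the ticket $(0,j,s_j)$. Its payoff $u_j(s_1,\dots,s_K)$ is the share of that ticket in the run with all $K$ tickets and $C$. We allow $K$ seeds and compare with the best $k$ seeds.

**Algorithm 1** Seed-Competition

*Input:* the network, $C$, integers $1\le k\le K\le n$, and $\varepsilon\in(0,1)$.
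*Output:* a set of at most $K$ nodes.

1. Set $N=\lceil4n^2k^2(r+1)^2\varepsilon^{-2}\ln n\rceil$ and $\eta=\sqrt{(\ln n)/N}$. Set $w_{j,v}=1$ for all $j\in[K]$ and $v\in V$.
2. For $t=1,\dots,N$:
   - (a) Independently for each $j$, draw $s_j^t=v$ with probability proportional to $w_{j,v}$.
   - (b) For each $j$ and $v$, simulate a fresh run in which learner $j$ chooses $v$ and every other learner $i$ chooses $s_i^t$. Let $g^t_{j,v}$ be the number of nodes with root $(0,j,v)$.
   - (c) Multiply each $w_{j,v}$ by $\exp(\eta g^t_{j,v}/n)$.
3. Return $S^t=\{s_1^t,\dots,s_K^t\}$ for a uniformly random $t\in[N]$.

**Theorem 5.1.** *If every $\varphi_v$ is submodular, then Algorithm 1 uses $NKn$ simulations and returns a set $S$ with*
$$\mathbb E f(S)\ge\Bigl(\frac K{K+k}-\varepsilon\Bigr)\mathrm{OPT}_k.$$
*In particular, $K=k$ gives a randomized polynomial-time $(1/2-\varepsilon)$-approximation for S-AM.*

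## 6. Hardness of adoption maximization

The guarantee of Theorem 5.1 is tight for every constant budget ratio.

**Theorem 6.1.** *Fix a rational $\lambda\ge1$ and $\varepsilon>0$. Given an S-AM instance and a number $\Lambda>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}_k\ge(1-\varepsilon)\Lambda\qquad\text{from}\qquad\mathrm{OPT}_{\lfloor\lambda k\rfloor}\le\Bigl(\frac\lambda{1+\lambda}+\varepsilon\Bigr)\Lambda .$$
*This holds for plain acyclic decreasing cascade networks with one rival, in which every node is an OR node or has constant in-degree.*

Thus an efficient algorithm needs about $k/\varepsilon$ seeds to come within a factor $1-\varepsilon$ of $\mathrm{OPT}_k$ in the worst case. Without a rival, about $k\ln(1/\varepsilon)$ seeds suffice [2, 21].

The activation functions in Theorem 6.1 distinguish between senders. Some loss persists when users only count messages.

**Theorem 6.2.** *It is NP-hard to approximate S-AM within ratio $0.629$ on plain acyclic networks with one rival in which every activation function has the form $p\cdot\min(|X|/m,1)$.*

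Table 2 summarizes the resulting classification. Its upper bounds apply to randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since $f$ can be estimated by simulation. The last row follows from Theorem 4.3(a), the greedy algorithm [1, 21] and the hardness of maximum coverage [6].

**Table 2.** Best polynomial-time ratio in the C-T model, up to an arbitrary $\varepsilon>0$.

| Activation functions | No rival | With rivals |
|---|---|---|
| AD-1 (monotone) | below $n^{\varepsilon-1}$ [1] | below $n^{\varepsilon-1}$ [1] |
| AD-2 (submodular) | $1-1/e$ [2, 6] | $\mathbf{1/2}$ |
| AD-2 and frequency-based | $1-1/e$ [2, 6] | between $\mathbf{1/2}$ and $\mathbf{0.629}$ |
| AD-$\ell$, $\ell\ge3$ | $1-1/e$ [2, 6] | $\mathbf{1-1/e}$ |

## 7. Conclusion

In the C-T model, diminishing returns at each user suffice for a constant-factor guarantee against any known rival seeds, and the best constant is $1/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Submodularity of adoption requires one more order of local regularity, and with it the ratio $1-1/e$ returns. We leave open the exact ratio for concave frequency-based responses. We also leave open the extension to general thresholds of the C-IC rule under which users relay influences that they do not adopt.

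## Appendix

**Proof of Lemma 4.1.** By (2) and inclusion–exclusion, for all $A,X\subseteq E_v$,
$$q_v\bigl(A\subseteq T_v,\ X\cap T_v=\emptyset\bigr)=D_{\varphi_v}(A,X).\tag{A.1}$$

Call a proposed record *admissible* for $Y$ if it meets two conditions. Every seed has time 0 and its first ticket as parent. Every other node $v$ is either inactive or has a parent $e=(w,v)$ and finite time $\tau(v)=\delta_e(\tau(w))$. Both kinds of run produce only admissible records.

The times in an admissible record determine the ordered list of messages of each non-seed $v$. If $v$ is active in the record, let $A_v$ consist of its parent, and let $X_v$ be the messages that precede the parent. If $v$ is inactive, let $A_v=\emptyset$ and let $X_v$ be the whole list. For a seed, let $A_v=X_v=\emptyset$.

The triggering run produces this record if and only if
$$A_v\subseteq T_v\quad\text{and}\quad X_v\cap T_v=\emptyset\qquad\text{for all }v.\tag{A.2}$$
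Necessity is immediate. For sufficiency, suppose that the run agrees with the record before Step $t$. Messages delivered by Step $t$ come from nodes activated before Step $t$, so they are the same in the run and in the record. By (A.2), the same nodes are then activated in Step $t$, with the same pivots.

The same induction shows that the threshold run produces the record if and only if every non-seed $v$ satisfies $\theta_v>\varphi_v(X_v)$ and, when $A_v\neq\emptyset$, also $\theta_v\le\varphi_v(X_v\cup A_v)$. This has probability $\prod_vD_{\varphi_v}(A_v,X_v)$. By (A.1), that is the $q$-mass of (A.2), which proves (a).

For (b), the event is a finite disjoint union of sets on which all the records are prescribed. Each such set is an intersection of at most $\ell$ conditions of the form (A.2). It therefore has the form (A.2) itself, with $A_v$ and $X_v$ replaced by their unions over the runs. Now $|A_v|\le\ell$, and the mass of the set is $\prod_vD_{\varphi_v}(A_v,X_v)$. Factors with $A_v\ne\emptyset$ are non-negative by AD-$\ell$. The others equal $1-\varphi_v(X_v)\ge0$. □

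**Proof of Lemma 4.2.** We show $\tau_Y(v)\le\tau_X(v)$ by induction on $\tau_X(v)$. This is clear if $v$ is a seed of $X$ or is inactive under $X$. Otherwise let $e=(w,v)\in T_v$ be its pivot under $X$. Then
$$\tau_Y(v)\le\delta_e(\tau_Y(w))\le\delta_e(\tau_X(w))=\tau_X(v).$$

Next let $z\in X$ be the root of $u$ under $Y$, and let $v_0,\dots,v_d=u$ be the parent path. We show that each $v_i$ has the same time and parent in both runs. The ticket $z$ is first at $v_0$ among the tickets of $Y$, hence among those of $X$.

For $i\ge1$, the node $v_i$ is a seed in neither run. By induction, its pivot under $Y$ is delivered at the same time under $X$. Every other edge of $T_{v_i}$ is delivered no earlier under $X$ than under $Y$. So the same edge is the pivot under $X$. □

**Proof of Theorem 4.3.** (a) Identify each node $v$ with the ticket $(0,1,v)$. Fix $u$, the orders and $T$. Let $w(S)$ indicate that $u$ has its root in $S$ in the triggering run from $S\cup C$. We claim that
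$$1-w(S)=\prod_{s\in S}\bigl(1-w(\{s\})\bigr).\tag{A.3}$$

If the root under $S\cup C$ is $s\in S$, then $w(\{s\})=1$ by Lemma 4.2. Conversely, suppose that $w(\{s\})=1$ for some $s\in S$. Then $u$ is active under $S\cup C$. If its root were in $C$, Lemma 4.2 would give the same root under $\{s\}\cup C$, a contradiction. This proves (A.3).

Since all factors in (A.3) are 0 or 1,
$$D_w(A,S)=\bigl(1-w(S)\bigr)\prod_{a\in A}w(\{a\}).$$
The right side indicates an event determined by $|A|+1$ runs. For $1\le|A|\le\ell$, its $q$-mass is non-negative by Lemma 4.1(b). By Lemma 4.1(a), $f$ is obtained from $w$ by integrating against $q$, averaging over the orders and summing over $u$. Hence $D_f(A,S)\ge0$.

(b) Since $\varphi$ is monotone, there are $A$, $b\notin A$ and $X$ with $1\le|A|\le\ell$ and $D_\varphi(A\cup\{b\},X)<0$. Necessarily $A\cup\{b\}$ is disjoint from $X$.

Give a node $v$ the function $\varphi$, with one in-neighbor for each element of the ground set, named after that element. The rival seed has an edge to $b$. An OR node $u$ has an edge from $v$ and is the end of a path of length 4 from a new node $s$. Attach $M$ leaves to $u$.

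Let $S=X\cup\{s\}$ and $B\subseteq A$, and seed $S\cup B$. Node $v$ hears $X\cup B$ in Step 1 and $b$ in Step 2. Node $u$ is always activated, and it adopts the rival exactly when $b$ is the pivot of $v$. So the probability $f_u$ that $u$ adopts $I_0$ satisfies $1-f_u(S\cup B)=D_\varphi(\{b\},X\cup B)$. Therefore
$$D_{f_u}(A,S)=\sum_{B\subseteq A}(-1)^{|B|}D_\varphi(\{b\},X\cup B)=D_\varphi(A\cup\{b\},X)<0.$$
Each leaf contributes this same amount to $D_f(A,S)$, and the contribution of the other nodes does not depend on $M$. Thus $D_f(A,S)<0$ for large $M$. □

**Proof of Theorem 4.4.** Fix $u$ and the orders. By Lemma 4.2, if the triggering run from $Y$ gives $u$ the root $z$, then so does the run from $X$. By Lemma 4.1(a),
$$\Pr[\text{root under }X\text{ is }z]-\Pr[\text{root under }Y\text{ is }z]$$
is therefore the $q$-mass of the event that the root is $z$ under $X$ but not under $Y$. This event is determined by two runs, so its mass is non-negative by Lemma 4.1(b). Average over the orders and sum over $u$. □

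**Proof of Proposition 4.5.** Take nodes $s,o_1,\dots,o_k$ and $W$ disjoint copies of the following structure.

- A node $v$ has activation function $\min(|X|/k,1)$ and an edge from every $o_i$. It is also the end of $k-1$ internally disjoint paths of length 2 from a rival seed that belongs to this copy.
- A node $u$ has an edge from $v$, is the end of a path of length 4 from $s$, and has $k^2-1$ leaves.

All nodes other than the copies of $v$ are OR nodes. Choose $W$ larger than the size of a copy, and add $k$ separate out-stars with $W$ leaves each.

Each $u$ adopts $I_0$ with probability $1/k$ under each of the seed sets $\{s\}$, $\{o_i\}$ and $\{s,o_i\}$. Counting the three inner nodes of each path from $s$, we get
$$f(\{s\})=1+W(k+3),\qquad f(\{o_i\})=1+W(k+1/k).$$
A star center gains $W+1$, and a node inside a copy gains less than $W$. So greedy first takes $s$.

After that, each $o_i$ gains only $1+W/k$, so greedy takes $k-1$ star centers. Its value is $W(2k+2)+k\le4kW$. The set $\{o_1,\dots,o_k\}$ has value at least $k^2W$. □

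**Proof of Theorem 5.1.** Let $O$ be an optimal set of at most $k$ nodes. Fix a profile $s=(s_1,\dots,s_K)$ with node set $S$, and fix a learner $j$. Let $Z$ consist of the $K$ tickets of the profile and the tickets $(0,j,o)$ for $o\in O$. The function $f$ is monotone by Theorem 4.3(a). Using (1) and then Theorem 4.4,
$$f(O)\le f(S\cup O)=\sum_{z\in Z}\mu_z(Z\cup C)\le f(S)+\sum_{o\in O}u_j(o,s_{-j}).\tag{A.4}$$
In the last step, each ticket of the profile is compared with the run of the profile. Each ticket $(0,j,o)$ is compared with the run in which learner $j$ moves to $o$.

Let $p_j^t$ be the distribution of learner $j$ in round $t$. For any gains in $[0,n]$, Hedge [18] satisfies, for every node $o$,
$$\frac1N\sum_tg^t_{j,o}\le\frac1N\sum_t\langle p_j^t,g_j^t\rangle+\xi,\qquad \xi=2n\sqrt{\frac{\ln n}{N}}.$$
Indeed, $e^x\le1+x+x^2$ on $[0,1]$, so the total weight grows in round $t$ by a factor of at most $\exp(\eta\langle p_j^t,g_j^t\rangle/n+\eta^2)$. Comparing the final total with $w_{j,o}$ gives the bound.

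Given the past, $g_j^t$ is independent of $s_j^t$. Hence $\mathbb E\langle p_j^t,g_j^t\rangle=\mathbb Eu_j(s^t)$ and $\mathbb Eg^t_{j,o}=\mathbb Eu_j(o,s^t_{-j})$. Also $\sum_ju_j(s^t)=f(S^t)$ by (1).

Put $\bar f=\frac1N\sum_t\mathbb Ef(S^t)$. Averaging (A.4) over $j$ and $t$ gives
$$\mathrm{OPT}_k\le\bar f+\frac kK\bar f+k\xi.$$
Any seed adopts $I_0$ with probability at least $1/(r+1)$. The choice of $N$ thus gives $k\xi\le\varepsilon/(r+1)\le\varepsilon\,\mathrm{OPT}_k$. Rearranging proves the theorem. □

**The race module.** Both hardness proofs use one construction. A module has a set of *ports* $P=\mathbb Z_m\times[R]$ and its own rival seed. The second coordinate of a port is its *color*.

A *trial* consists of some *relays*, each an OR node fed by a set of ports, and an *output* node. The output has one input for each relay and some inputs for the rival. Its activation function depends on a small parameter $p$.

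Suppose that exactly the ports in $Z\subseteq P$ are activated, all by $I_0$ in Step 1. Consider a list of trials such that the activation function of output $j$ equals

- $p\,\rho_j(Z)+O(p^2)$ on the inputs of the active relays, and
- $p\,\gamma_j(Z)+O(p^2)$ on these together with all the rival inputs.

We require $\sum_j\gamma_j(Z)>0$ for all $Z$, and define
$$\mathrm{val}(Z)=\frac{\sum_j\rho_j(Z)}{\sum_j\gamma_j(Z)}.$$

Repeat the list $J$ times, with new nodes each time. Using separate paths of OR nodes, let the $i$-th output of the resulting sequence hear its relays in Step $2i+1$ and the rival seed in Step $2i+2$. Join all outputs to an OR node, the *collector*. The collector adopts the influence of the first activated output.

**Lemma A.1.** *For every $\eta>0$ there are constants $p\in\mathbb Q$ and $J$ with the following property. For every $Z$, if we seed no node of the module, the collector adopts $I_0$ with probability within $\eta$ of $\mathrm{val}(Z)$.*

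*Proof.* Given $Z$, the outputs are independent. In one pass through the list, some output is activated with probability $p\sum_j\gamma_j(Z)+O(p^2)$. The first activated output of the pass exists and adopts $I_0$ with probability $p\sum_j\rho_j(Z)+O(p^2)$.

The passes are independent and identically distributed. As $J\to\infty$, the required probability therefore tends to the quotient of these two numbers, which is $\mathrm{val}(Z)+O(p)$. There are finitely many $Z$, so we can choose $p$ and then $J$. □

**Lemma A.2.** *Let $\alpha>0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be concave and non-decreasing. Suppose that for every $\eta>0$ there is $m\ge2$ such that, for every $R$, some list of trials satisfies:*

*(i) $\mathrm{val}(\mathbb Z_m\times\{c\})\ge\alpha-\eta$ for every color $c$;*

*(ii) $\mathrm{val}(Z)\le\Phi(|Z|/m)+\eta$ whenever the ports of $Z$ have distinct colors.*

*Then, for fixed rational $\lambda\ge1$ and $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_k\ge(\alpha-\varepsilon)\Lambda$ from $\mathrm{OPT}_{\lfloor\lambda k\rfloor}\le(\Phi(\lambda)+\varepsilon)\Lambda$. The networks are plain and acyclic, have one rival, and contain only OR nodes and outputs of these trials.*

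*Proof.* Put $\eta=\varepsilon/7$, choose $m$ by the hypothesis, and put $\delta=\eta^3/(\lambda m)^2$. Take an instance from Theorem 3.1 and the module from Lemma A.1. The module has a constant number $m_0$ of nodes. Attach $M=\lceil m_0/\eta\rceil$ leaves to its collector.

Set $k=|U|$. Create a *candidate* node $(x,a)$, with no incoming edges, for every $x\in U$ and $a\in\Sigma$. For every hyperedge $e$, identify its vertices with $\mathbb Z_m$ and create $\lceil\lambda k/\eta\rceil$ copies of the module. In each copy, port $(x,c)$ is an OR node fed by the candidates $(x,a)$ with $\pi_{e,x}(a)=c$.

All the rival seeds belong to $I_1$. Let $Q$ be the number of modules and let $\Lambda=QM$. The construction has polynomial size.

*Yes case.* Seed the candidates $(x,\sigma(x))$ of a strongly satisfying labeling. In every module, the active ports are all the ports of one color. By (i) and Lemma A.1, the leaves contribute at least $(\alpha-2\eta)\Lambda$.

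*No case.* Let $|S|\le\lambda k$. Let $n_e$ be the number of seeded candidates $(x,a)$ with $x\in e$. By regularity, the average of $n_e$ over $H$ is at most $\lambda m$. Call $e$ *heavy* if $n_e>\lambda m/\eta$. At most an $\eta$ fraction of the hyperedges are heavy.

Call a non-heavy $e$ *conflicting* if two distinct vertices of $e$ have seeded labels of the same color. Give each vertex a uniformly random one of its seeded labels, or an arbitrary label if it has none. This weakly satisfies each conflicting hyperedge with probability at least $(\eta/(\lambda m))^2$. So the conflicting hyperedges form a fraction of at most $\delta(\lambda m/\eta)^2=\eta$.

For every other $e$, the active ports have distinct colors and number at most $n_e$. In a module of $e$ that contains no node of $S$, the collector thus adopts $I_0$ with probability at most $\Phi(n_e/m)+2\eta$. At most $\lambda k\le\eta Q$ modules contain a node of $S$, and a seed inside a module affects no other module.

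By Jensen's inequality, the leaves contribute at most $(\Phi(\lambda)+5\eta)\Lambda$. The other module nodes contribute at most $Qm_0\le\eta\Lambda$. The candidates contribute at most $\lambda k\le\eta\Lambda$. Hence $f(S)\le(\Phi(\lambda)+7\eta)\Lambda$. □

**Proof of Theorem 6.1.** Use a single trial, with one relay for each port and one rival input $b$. For $Z\subseteq P$, let $c(Z)$ be the number of colors in $Z$, and define
$$h(Z)=\min\{|Z|,\ m+c(Z)\},\qquad h(Z\cup\{b\})=m+c(Z).$$

We check that $h$ is monotone and submodular. For $X\subseteq P\cup\{b\}$ and $Z=X\cap P$, put
$$\nu(X)=|Z|-c(Z)+m\cdot\mathbf 1[b\in X].$$
Then $\nu$ is non-decreasing and $h(X)=c(Z)+\min\{m,\nu(X)\}$. The marginal gain of a port is 1 if its color is new or if $\nu(X)<m$, and is 0 otherwise. The marginal gain of $b$ is $\max\{m-\nu(X),0\}$. All these gains are non-negative and non-increasing in $X$.

Give the output the activation function $1-(1-p)^{h(X)}$. An attempt along $e$ after failures $X$ succeeds with probability $1-(1-p)^{h(X\cup\{e\})-h(X)}$. This is non-increasing in $X$, so the network is a decreasing cascade network. The in-degree of the output is the constant $mR+1$.

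We have $\rho(Z)=h(Z)$ and $\gamma(Z)=m+c(Z)$, so
$$\mathrm{val}(Z)=\min\Bigl\{1,\ \frac{|Z|}{m+c(Z)}\Bigr\}.$$
For the $m$ ports of one color, this equals $m/(m+1)$. For ports of distinct colors, it equals $|Z|/(m+|Z|)$. Apply Lemma A.2 with $\alpha=1$, $\Phi(t)=t/(1+t)$ and $m\ge\max\{2,1/\eta\}$. □

**Proof of Theorem 6.2.** Put $a=5/6$ and $\beta=5/9$, and let $m$ be a multiple of 9. Use one trial for each assignment of a pair $(\omega_c,d_c)\in\{0,\dots,5\}\times\mathbb Z_m$ to every color $c$.

The trial has $m$ relays, indexed by $\mathbb Z_m$. Port $(x,c)$ feeds relay $x+d_c$ if $\omega_c\neq0$, and feeds no relay otherwise. The output has $\beta m$ rival inputs and activation function $p\cdot\min(|X|/m,1)$. If $y$ is the fraction of active relays, then
$$\mathrm{val}(Z)=\frac{\mathbb Ey}{\mathbb E\min\{y+\beta,1\}},$$
where the expectations are over a uniformly random trial.

For the $m$ ports of one color, $y=1$ with probability $a$ and $y=0$ otherwise. The value is $a/(a+(1-a)\beta)=9/10$.

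Now let the ports of $Z$ have distinct colors, and put $t=|Z|/m$. Independently, each port feeds a uniformly random relay with probability $a$. Hence
$$\mathbb Ey=1-(1-a/m)^{|Z|}=1-e^{-at}+O(1/m),$$
uniformly in $Z$. Two given relays are both inactive with probability $(1-2a/m)^{|Z|}\le(1-a/m)^{2|Z|}$. So the relays are non-positively correlated, and $\operatorname{Var}y\le1/(4m)$. The denominator of $\mathrm{val}$ is at least $\beta$. It follows, uniformly in $Z$ and $R$, that
$$\mathrm{val}(Z)\le\Gamma(1-e^{-at})+O(m^{-1/2}),\qquad\Gamma(y)=\frac y{\min\{y+\beta,1\}}.$$

Let $\Phi(t)=1-e^{-a}+ae^{-a}(t-1)$, which is the tangent to $1-e^{-at}$ at $t=1$. It is increasing and positive on $[0,\infty)$. We claim that $\Gamma(y)\le\Phi(t)$ for $y=1-e^{-at}$.

If $y\ge4/9$, then $\Gamma(y)=y$, and the claim follows from concavity. For $0\le y\le4/9$, the claim reads
$$\frac y{y+\beta}\le1-(1+a)e^{-a}-e^{-a}\ln(1-y).$$
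The left side is concave and the right side is convex, so it suffices to compare their tangents at $y=0.35$. There the left side has value $0.3865\ldots$ and slope $0.677\ldots$, and the right side has value $0.3904\ldots$ and slope $0.668\ldots$. The gap between the tangents exceeds $0.003$ for $y\le0.35$. It shrinks by less than $0.001$ on $[0.35,4/9]$. This proves the claim.

Apply Lemma A.2 with $\alpha=9/10$, $\lambda=1$ and $m$ large. The gap ratio can be made arbitrarily close to
$$\tfrac{10}{9}\bigl(1-e^{-5/6}\bigr)=0.6282\ldots<0.629.$$
OR nodes have the required form, with $p=m=1$. □
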